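# The Price of Stale Actors: A Worst-Case log log N Refresh Law for Proximal RLVR in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous reinforcement learning with verifiable rewards (RLVR) trains on episodes from outdated actors. At the population level, token-wise updates with future KL credit have the correct stationary policy for any supported stale actor. We study what staleness costs with finitely many episodes in a stochastic environment.

Fix a KL coefficient $\beta\in(0,1]$, rewards in $[0,1]$, and a finite policy class $\Pi$ containing the proximal optimizer. With $N$ episodes and $m$ actor versions, a critic-free learner attains objective gap $(\log|\Pi|/N)^{1-(1+\gamma)^{-m}}$ for every $\gamma<\beta$, up to logarithms and factors depending on $m,\beta,\gamma$. The bound holds in every finite episodic environment and does not depend on episode length. For all learners without mid-episode resets, we prove a lower bound of the same form, with $\gamma$ replaced by $\beta(1+o(1))$ as $\beta\to0$. Thus $\Theta(\beta^{-1}\log\log N)$ versions are necessary and sufficient in the worst case for a gap of order $1/N$ up to logarithms. One version suffices in deterministic environments.

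Our actors follow the latest checkpoint until a random log-ratio budget is spent, then hand over to the reference. Publishing plain checkpoints can require $\Omega(\log N)$ versions. The guarantees are statistical and assume exact maximization of one empirical objective per version.

## 1 Introduction

Asynchronous RLVR systems gain throughput by refreshing their actors infrequently (Fu et al., 2025). Recent theory supports this design. With one importance ratio per token and full future KL credit, the expected update vanishes only at the proximal optimizer, whichever supported actors generated the data (Anonymous, 2026; Bai et al., 2026). That result assumes infinite data and a locally tabular model. It leaves open how often actors must be refreshed on a finite budget.

We answer this question for one proximal step. The answer depends on whether the environment is random. In deterministic text generation, the optimizer's likelihood ratio to the reference is at most $e^{1/\beta}$, so the reference is an adequate actor throughout. With random tool outputs the ratio has a heavy tail, and reference data miss episodes that matter to the optimizer (Liu, 2026).

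Our main result measures how quickly refreshes repair this loss. Suppose the ratio's tail decays with exponent $\gamma$ from every history. A new actor can reproduce what has been learned and restart reference exploration where that knowledge ends. Each refresh then divides the remaining deficit in the rate exponent by $1+\gamma$. No learner can guarantee a larger factor as a function of $\gamma$.

**Contributions.** To our knowledge, we give the first upper and lower bounds relating the number of actor versions to the rate of KL-regularized policy learning with general policy classes.

- Theorem 1 gives the rate $N^{-1+(1+\gamma)^{-m}}$ for finite classes with bounded token ratios, allowing misspecification. Proposition 2 shows that its tail condition always holds for $\gamma<\beta$.
- Theorem 3 gives the lower bound. Corollary 4 converts the two bounds into worst-case limits on refreshes and rollout lag, which agree to first order as $\beta\to0$.
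- Theorem 5 gives instances where plain checkpoint actors need exponentially more refreshes than ours.

## 2 Related Work

**Proximal updates.** Soft path consistency (Nachum et al., 2017) underlies the stationary-policy theorem above and our Lemma A.1. For deterministic transitions, Xie et al. (2024) prove online guarantees under coverability, and Cao et al. (2026) prove off-policy guarantees under coverage. Foster et al. (2025) study the role of the reference policy's coverage. Zhang (2026) derives critic-free updates for stochastic tool outputs and leaves their finite-sample analysis open. He et al. (2026) analyze the convergence of a particular asynchronous method.

The closest work is Liu (2026). For discounted tabular problems, it proves that the reference covers the optimizer up to a power law. It also shows that this can cost a polynomial factor when learning from reference data, which is the one-version setting. Proposition 2 is an analogue of that power law for terminal rewards, with a different proof. Our subject is what further versions achieve.

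**Limited adaptivity.** Doubly logarithmic batch counts are known for cumulative regret in bandits and tabular RL (Perchet et al., 2016; Gao et al., 2019; Zhang et al., 2022). There they arise from the cost of exploration. Here exploration is free and only the final policy is scored. Our hard instances reveal one stage per round, as in the lower bounds of Huang et al. (2022) and Zhang et al. (2022).

**Importance weighting.** We use capped weights (Bottou et al., 2013), a penalty for leaving the covered region (Kidambi et al., 2020), and the Bernstein argument for fast rates (Bartlett and Mendelson, 2006). Our actor adapts the mixture of stopped martingales that Dawid et al. (2011) use to retain a gambler's peak capital.

## 3 Actor Staleness and the Proximal Target

An episode starts from a random prompt $h_1$. At history $h_i$ the policy chooses an action $a_i$. The environment then appends an observation, drawn from an unknown law that may depend on all of $(h_i,a_i)$, to form $h_{i+1}$. The final history $h_{T+1}$ includes the reward $R$. Episodes that end early are padded with a single dummy action.

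Fix the proximal reference $\pi_0$. For a policy $g$, define

$$G_i^g=\prod_{j<i}\frac{g(a_j\mid h_j)}{\pi_0(a_j\mid h_j)},\qquad J(g)=\mathbb E_g\big[R-\beta\log G^g_{T+1}\big].\tag{1}$$

Let $\pi^*$ maximize $J$ over all policies. Write $G^*$ for its ratio, $\mathbb P_*$ for its law, and $\operatorname{gap}(g)=J(\pi^*)-J(g)$.

An *$m$-version learner* collects at most $N$ complete episodes in $m$ rounds and then outputs a policy. It fixes each round's size and behavior policies using only earlier rounds. A learner with *lag $D$* may instead choose the behavior for episode $t$ using episodes $1,\dots,t-D$. Neither can reset to the middle of an episode.

We use three conditions.

**(A1) Finite model.** The history tree is finite, $R\in[0,1]$, $\beta\in(0,1]$, and $\pi_0$ has full support.

**(A2) Bounded token ratios.** The class $\Pi$ is finite, and $g(a\mid h)\le B\pi_0(a\mid h)$ for every $g\in\Pi\cup\{\pi^*\}$.

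**(A3) Conditional coverage.** For some $C\ge1$ and $\gamma>0$, every history $h_i$ and every $z\ge1$ satisfy

$$\mathbb P_*\Big(\max_{j\ge i}G_j^*>zG_i^*\ \Big|\ h_i\Big)\le Cz^{-\gamma}.$$

**Theorem 1 (Rate with $m$ actor versions).** *Assume (A1)–(A3), with $B,C,\gamma$ known. For $m,n\ge1$ and $\delta\in(0,1)$, set*

$$L=\lceil\log4+\gamma^{-1}\log(Cn)\rceil,\qquad K=3+\beta(L+\log B),$$

$$\alpha=5000\,K^2(L+1)B^2\Big(\frac{192C}{\beta}\Big)^{1/\gamma}\frac{\log(2m|\Pi|/\delta)}{\beta n}.$$

*With $m$ versions and $n$ episodes per version, the algorithm of Section 4 returns a policy $\hat\pi$ such that, with probability at least $1-\delta$,*

$$\operatorname{gap}(\hat\pi)\le\frac{54}{\beta}\min_{g\in\Pi}\operatorname{gap}(g)+\alpha^{\,1-(1+\gamma)^{-m}}.\tag{2}$$

The proof is in Appendix B. The bound involves neither $T$ nor the number of histories. Its conditions on $\pi^*$ hold automatically.

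**Proposition 2 (Coverage in every environment).** *Under (A1), $\pi^*(a\mid h)\le e^{1/\beta}\pi_0(a\mid h)$, and (A3) holds for every $\gamma\in(0,\beta)$ with $C=\beta/(\beta-\gamma)$. If observations and rewards are deterministic given the prompt and actions, (A3) holds for every $\gamma>0$ with $C=e^{\gamma/\beta}$.*

If $\pi^*\in\Pi$, we can enforce (A2) with $B=e^{1/\beta}$ by replacing each violating conditional distribution with that of $\pi_0$. This leaves $\pi^*$ unchanged. In a deterministic environment, taking $\gamma=\log N$ then gives a gap of order $\log|\Pi|/N$ with one version.

**Remark.** The martingale in Lemma A.1 shows that future KL credit at $\pi^*$ has the same conditional mean under every continuation policy, even with random observations. This is the property used in the backward induction of Anonymous (2026), so their stationary-policy theorem extends to our setting. The cost of staleness studied here is a finite-sample effect that stationary points do not reveal.

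**From theory to practice.** The algorithm uses one rollout per prompt and fits no value function. It does use capped products of ratios, and we do not analyze the cost of maximizing its objective. With $\gamma=\beta/2$, the constant supplied by Proposition 2 is $\exp(O(\beta^{-1}\log(2/\beta)))$. When $B,C,\gamma$ are fixed, the dependence on $1/\beta$ is polynomial.

## 4 Algorithm

If $\alpha\ge1$, return $\pi_0$. Otherwise set $g_0=\pi_0$ and repeat the following for $k=1,\dots,m$.

**Update recipe.**

1. **Publish a budgeted actor.** For each episode, draw $l$ uniformly from $\{0,\dots,L\}$. Follow $g_{k-1}$ until the first time $\tau_l$ with $G^{g_{k-1}}_{\tau_l}\ge e^l$, and follow $\pi_0$ from then on. Set $\tau_l=\infty$ if there is no such time. Call this mixture $\mu$, and collect $n$ episodes from it.

2. **Compute behavior likelihoods.** The mixture's ratio to the reference is
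$$G_i^\mu=\frac1{L+1}\sum_{l=0}^LG^{g_{k-1}}_{\min(i,\tau_l)}.$$

3. **Choose the credit horizon.** Define
$$F_i=\max_{j\le i}G_j^{g_{k-1}},\qquad\Gamma_i=\min\{M_kF_i,e^L\},\qquad M_k=16B\Big(\frac{192C}\beta\Big)^{1/\gamma}\alpha^{-(1+\gamma)^{-k}}.$$
A candidate $g$ *escapes* at the first $i\le T$ with $G_i^g>\Gamma_i$. Let $\sigma_g$ be this time, or $T+1$ if there is none.

4. **Score each candidate.** Set $R_g=-1$ if $g$ escapes and $R_g=R$ otherwise. Form
$$W_g=\frac{G^g_{\sigma_g}}{G^\mu_{\sigma_g}},\qquad Y_g=W_g\big(R_g-\beta\log G^g_{\sigma_g}\big),\tag{3}$$
with $0\log0=0$.

5. **Refresh the checkpoint.** Let $g_k$ maximize this round's empirical mean of $Y_g$ over $\Pi$.

The output $\hat\pi$ follows $g_m$ until its round-$m$ escape time and follows $\pi_0$ afterward.

The actor's likelihood ratio tracks the *running maximum* of the checkpoint's ratio. It therefore retains the checkpoint's progress even where the checkpoint later goes wrong. The learner never has to locate those errors.

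## 5 Optimality

### 5.1 Main Lower Bound

Write $\operatorname{kl}$ for the KL divergence between Bernoulli distributions.

**Theorem 3 (Lower bound for all learners).** *Fix $\beta\in(0,1]$, an integer $A\ge2$, and $u\in(0,1)$. Set*

$$p=\frac{e^{u/\beta}}{A-1+e^{u/\beta}},\qquad\lambda=\frac{-\log(1-u)}{\operatorname{kl}(p\,\|\,1/A)}.$$

*There is $c=c(\beta,A,u)>0$ with the following property. For all integers $m\ge1$ and $N\ge d\ge1$, there is a family of environments with binary rewards, $A$ actions, a uniform reference, and $T\le(m+\log(N/d))/c$. Their optimizers form a class with $\log|\Pi|\le dT\log A$. Every $m$-version learner has, on some member,*

$$\mathbb E\operatorname{gap}(\hat\pi)\ge c^m\,(d/N)^{1-(1+\lambda)^{-m}}.\tag{4}$$

*Moreover:*

*(a) For $A=2$ and $u=1-2^{-\gamma}$, the family satisfies (A2)–(A3) with $B=2$ and $C=2^\gamma$, and $\lambda\to\gamma$ as $\beta\to0$.*

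*(b) For a suitable choice of $A,u$ depending on $\beta$, the value $\lambda=\beta^+$ satisfies $\beta^+\le\beta\big(1+O(\sqrt\beta\log(2/\beta))\big)$ on $(0,1]$.*

The learner may know the family, fit critics, and choose or repeat prompts. Part (a) shows that the exponent in (2) cannot be improved as a function of $\gamma$ and $m$. Part (b) treats the problem in which only $\beta$ is specified.

Say that a learner attains the *fast rate* if $\mathbb E\operatorname{gap}(\hat\pi)\le(\log N)^{O(1)}\log(2|\Pi|)/N$, uniformly over environments satisfying (A1) and finite classes containing $\pi^*$.

**Corollary 4 (Refreshes and lag).** *Fix $\beta\in(0,1]$ and $\xi\in(0,1)$. As $N\to\infty$, the fast rate is attainable if*

$$m\ge(1+\xi)\frac{\log\log N}{\log(1+\beta)},$$

*and is unattainable if*

$$m\le(1-\xi)\frac{\log\log N}{\log(1+\beta^+)}.$$

*The same statements hold for learners with lag $D$, with $N/D$ in place of $m$.*

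For small $\beta$, the largest lag compatible with the fast rate is therefore about $\beta N/\log\log N$ episodes.

### 5.2 Ablation: Plain Checkpoint Actors

A *checkpoint learner* selects one policy from $\Pi$ before each round. It generates each episode entirely with $\pi_0$ or with one of the policies selected so far. Its output is unrestricted.

**Theorem 5 (Plain checkpoints can need $\Omega(\log N)$ versions).** *Fix $\gamma>0$. For all $N,m\ge1$, there are $\beta=\Theta(1/\log(2Nm))$ and a family satisfying (A1)–(A3), with $B=2$, $C=2^\gamma$, $\pi^*\in\Pi$ and $\log|\Pi|=O(m+\log N)$, on which every $m$-version checkpoint learner has worst-case expected gap*

$$\Omega\big(\beta\,2^{-8\gamma m}N^{-\gamma/(1+\gamma)}\big).$$

*The implied constants depend only on $\gamma$.*

On these families, $o(\log N)$ checkpoint refreshes do not improve on the one-version exponent. Budgeted actors attain a gap of $(\log N)^{O(1)}/N$ there with $O(\log\log N)$ versions, by Theorem 1. The proofs for this section are in Appendix C.

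## 6 Conclusion

For one proximal step with a realizable finite class, the fast rate needs one actor version in deterministic environments and $\Theta(\beta^{-1}\log\log N)$ versions in the worst stochastic environments. Handing over to the reference after a random budget attains this count.

At fixed $\beta$, our constants $\log(1+\beta)$ and $\log(1+\beta^+)$ differ, and we do not determine the exact one. We also leave open whether a gradient method with only token-wise ratios attains the same rates, and whether refreshes can be shared across proximal steps.

**Reproducibility Statement.** Section 3 lists the assumptions, and Appendices A–C contain the proofs. We report no experiments.

**AI Use Statement.** An AI system derived the results and wrote this manuscript.

## A Proximal Target and Coverage

Define the soft values by $V(h_{T+1})=R$ and

$$Q(h_i,a)=\mathbb E[V(h_{i+1})\mid h_i,a],\qquad V(h)=\beta\log\sum_a\pi_0(a\mid h)e^{Q(h,a)/\beta}.$$

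By backward induction, both lie in $[0,1]$. Set $\pi^*=\pi_0e^{(Q-V)/\beta}$ and $J^*=\mathbb EV(h_1)$. For a stopping time $\sigma\le T+1$, let

$$\mathrm{KL}_\sigma(g)=\mathbb E_g\log(G^g_\sigma/G^*_\sigma),$$

the divergence between the laws of $h_\sigma$ under $g$ and $\pi^*$.

**Lemma A.1 (Stopped objective gap).** *For every policy $g$ and stopping time $\sigma\le T+1$,*

$$\mathbb E_g\big[V(h_\sigma)-\beta\log G^g_\sigma\big]=J^*-\beta\,\mathrm{KL}_\sigma(g).$$

*Proof.* The process $V(h_i)-\beta\log G_i^*$ has increments $V(h_{i+1})-Q(h_i,a_i)$. These have mean zero given $(h_i,a_i)$, so the process is a martingale under every policy. Apply optional stopping and subtract $\beta\,\mathrm{KL}_\sigma(g)$. □

Taking $\sigma=T+1$ shows that $\pi^*$ is optimal and that $\operatorname{gap}(g)=\beta\,\mathrm{KL}_{T+1}(g)$.

Squared Hellinger distance is at most KL divergence, and both decrease under coarsening. Hence every event $E$ determined by $h_\sigma$ satisfies

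$$\Big(\sqrt{\mathbb P_g(E)}-\sqrt{\mathbb P_*(E)}\Big)^2\le\sum_h\Big(\sqrt{\mathbb P_g(h_\sigma=h)}-\sqrt{\mathbb P_*(h_\sigma=h)}\Big)^2\le\mathrm{KL}_\sigma(g)\le\mathrm{KL}_{T+1}(g).\tag{A.1}$$

In particular, each of $\mathbb P_g(E)$ and $\mathbb P_*(E)$ is at most twice the other plus $2\,\mathrm{KL}_\sigma(g)$.

*Proof of Proposition 2.* The token bound follows from $Q-V\le1$.

Let $c=\beta/\gamma>1$. At a fixed history, let $a\sim\pi^*$ and $\ell=(Q-V)/\beta=\log(\pi^*/\pi_0)$. Since $\mathbb E\ell\ge0$, Jensen's inequality gives $\mathbb Ee^{\gamma\ell}\ge1$. Using $e^x(1-x)\le1$ and $V\ge0$,

$$\mathbb E\big[e^{\gamma\ell}(c-Q)\big]=c\,\mathbb E\big[e^{\gamma\ell}(1-\gamma\ell)\big]-V\,\mathbb Ee^{\gamma\ell}\le c-V.$$

Thus, given $h_i$, the process $(G_j^*/G_i^*)^\gamma(c-V(h_j))$ is a nonnegative supermartingale under $\pi^*$. It starts at a value at most $c$, and it exceeds $(c-1)z^\gamma$ whenever $G_j^*>zG_i^*$. The maximal inequality gives (A3) with $C=c/(c-1)=\beta/(\beta-\gamma)$.

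In a deterministic environment, $Q(h_i,a_i)=V(h_{i+1})$. Therefore $G_j^*/G_i^*=e^{(V(h_j)-V(h_i))/\beta}\le e^{1/\beta}$, which gives the last claim. □

## B Learning with Budgeted Actors

*Proof of Theorem 1.* Since $\operatorname{gap}(\pi_0)\le1$, we may assume $\alpha<1$. Let $g^\circ\in\Pi$ attain $\varepsilon_\Pi=\min_{g\in\Pi}\operatorname{gap}(g)$, and write $\iota=\log(2m|\Pi|/\delta)$.

Steps 1–4 concern a single round $k$, conditional on earlier rounds. For the analysis, define $\sigma_*,W_*,Y_*$ by applying the recipe to $\pi^*$.

**Step 1: identify the population score.** Let $S_g=\{\sigma_g\le T\}$ be the escape event. Write $q_g=\mathbb P_g(S_g)$ and $\kappa_g=\mathrm{KL}_{\sigma_g}(g)$. A change of measure at $\sigma_g$ and Lemma A.1 give

$$\Delta(g):=J^*-\mathbb E_\mu Y_g=\beta\kappa_g+\mathbb E_g\big[(1+V(h_{\sigma_g}))\mathbf 1_{S_g}\big].$$

Consequently,

$$\beta\kappa_g+q_g\le\Delta(g)\le\beta\kappa_g+2q_g.\tag{B.1}$$

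The policy that follows $g$ until $\sigma_g$ and then follows $\pi_0$ earns at least $R_g$ and pays no further KL cost. Its gap is thus at most $\Delta(g)$. It remains to bound $\Delta_m$, where $\Delta_k$ denotes $\Delta(g_k)$ in round $k$.

**Step 2: bound the scores.** The component with budget $l=\min\{L,\lfloor\log F_i\rfloor\}$ has handed over by time $i$, and its ratio is at least $e^l$. Hence

$$G_i^\mu\ge\frac{\min\{F_i,e^L\}}{e(L+1)}.$$

With $\bar M=e(L+1)BM_k$, this gives $1\le B\Gamma_i\le\bar MG_i^\mu$.

The threshold $\Gamma_i$ is nondecreasing and $\sigma_g\ge2$. By (A2), $G^g_{\sigma_g}\le B\Gamma_{\sigma_g}$, and so $W_g\le\bar M$.

For $0<x\le B\Gamma_i$,

$$\sqrt x\,(1+\beta+\beta|\log x|)\le K\sqrt{\bar MG_i^\mu}.\tag{B.2}$$

For $x\ge1$ this uses $\log x\le L+\log B$. For $x<1$ the left side is less than $3$. It follows that

$$|Y_g|\le K\sqrt{\bar MW_g}\le K\bar M.\tag{B.3}$$

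If neither $g$ nor $\pi^*$ escapes, both scores use time $T+1$ and the same reward. The derivative of $y\mapsto y^2(R-\beta\log y^2)$ is $2y(R-\beta-\beta\log y^2)$. On this event, (B.2) and the mean value theorem give

$$|Y_g-Y_*|\le2K\sqrt{\bar M}\,\big|\sqrt{W_g}-\sqrt{W_*}\big|.\tag{B.4}$$

**Step 3: bound the variance by the loss.** By (A.1), the expectation under $\mu$ of $(\sqrt{W_g}-\sqrt{W_*})^2$ outside $S_g\cup S_*$ is at most $\kappa_g$. Both $S_g$ and $S_*\setminus S_g$ are determined by $h_{\sigma_g}$, so (A.1) also gives

$$\mathbb E_\mu[W_g\mathbf 1_{S_g\cup S_*}]=q_g+\mathbb P_g(S_*\setminus S_g)\le q_g+2q_*+2\kappa_g,$$

$$\mathbb E_\mu[W_*\mathbf 1_{S_g\cup S_*}]=q_*+\mathbb P_*(S_g\setminus S_*)\le q_*+2q_g+2\kappa_g.$$

Use (B.4) outside the union. On the union, use (B.3) and $(Y_g-Y_*)^2\le2Y_g^2+2Y_*^2$. Then

$$\mathbb E_\mu(Y_g-Y_*)^2\le K^2\bar M(12\kappa_g+6q_g+6q_*)\le\frac{12K^2\bar M}\beta\big(\Delta(g)+\Delta(\pi^*)\big).$$

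Bernstein's inequality bounds the deviation of a mean of $n$ i.i.d. variables by $\sqrt{2v\iota/n}+2b\iota/(3n)$, except with probability $2e^{-\iota}$. Here $v$ bounds the variance and $b$ bounds the centered variables in absolute value. Apply it to $Y_g-Y_*$ with $b=4K\bar M$, and use $\sqrt{2xy}\le x/2+y$. With probability at least $1-\delta/m$, the deviation for every $g\in\Pi$ is at most

$$\tfrac12\big(\Delta(g)+\Delta(\pi^*)\big)+\eta_k,\qquad\eta_k=\frac{13K^2\bar M\iota}{\beta n}.$$

The empirical score of $g_k$ is at least that of $g^\circ$. Rearranging yields

$$\Delta_k\le3\Delta(g^\circ)+2\Delta(\pi^*)+4\eta_k.\tag{B.5}$$

**Step 4: reduce to the uncovered mass.** Define

$$\zeta_k=\mathbb P_*\big(4G_i^*>\Gamma_i\text{ for some }i\le T\big).$$

Then $\Delta(\pi^*)\le2\zeta_k$ by (B.1).

Let $E$ be the event that $G_i^{g^\circ}\ge4G_i^*$ for some $i\le T$. Changing measure at the first such time gives $\mathbb P_{g^\circ}(E)\ge4\mathbb P_*(E)$. By (A.1), $\mathbb P_*(E)\le\varepsilon_\Pi/\beta$.

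Outside $E$, an escape of $g^\circ$ implies the event defining $\zeta_k$. Thus $\mathbb P_*(S_{g^\circ})\le\zeta_k+\varepsilon_\Pi/\beta$, and (A.1) gives $q_{g^\circ}\le2\zeta_k+4\varepsilon_\Pi/\beta$. By (B.1), $\Delta(g^\circ)\le9\varepsilon_\Pi/\beta+4\zeta_k$. Substituting into (B.5),

$$\Delta_k\le27\varepsilon_\Pi/\beta+16\zeta_k+4\eta_k.\tag{B.6}$$

**Step 5: show that a refresh shrinks the uncovered mass.** Put $z_k=M_k/(16B)\ge1$ and $\Delta_0=1$. We claim that

$$\zeta_k\le\frac{6C}\beta\,z_k^{-\gamma}\Delta_{k-1}+\frac1n.\tag{B.7}$$

By (A3) and the choice of $L$, the probability that $4G_i^*$ ever exceeds $e^L$ is at most $1/n$. It remains to bound the probability that $G_i^*>4Bz_kF_i$ for some $i\le T$. For $k=1$ we have $F_i=1$, and (A3) applies directly.

For $k\ge2$, write $f=g_{k-1}$ and take $\sigma_f,S_f,q_f,\kappa_f$ from round $k-1$. Let $\phi$ be the first $i\le T$ with $G_i^*\ge4G_i^f$, or $\infty$ if there is none.

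The event $E'=\{\phi\le\sigma_f\}$ is determined by $h_{\sigma_f}$. A change of measure at $\phi$ gives $\mathbb P_f(E')\le\mathbb P_*(E')/4$, so $\mathbb P_*(E')\le4\kappa_f$ by (A.1). Therefore

$$\mathbb P_*(\phi\le T)\le\mathbb P_*(E')+\mathbb P_*(S_f)\le6\kappa_f+2q_f\le6\Delta_{k-1}/\beta.$$

Before $\phi$ we have $G_i^*<4F_i$, so the threshold is not crossed. If $\phi\le T$, then $\phi\ge2$, and for all $i\ge\phi$,

$$G_\phi^*\le BG_{\phi-1}^*<4BF_{\phi-1}\le4BF_i.$$

A crossing at $i\ge\phi$ thus requires $G_i^*>z_kG_\phi^*$. Given $h_\phi$, this has probability at most $Cz_k^{-\gamma}$ by (A3). This proves (B.7).

**Step 6: solve the recursion.** With probability at least $1-\delta$, (B.6) holds in all rounds. Let $y_k=\alpha^{-(1+\gamma)^{-k}}\ge1$, so that $z_k=(192C/\beta)^{1/\gamma}y_k$. The definition of $\alpha$ ensures $4\eta_k+16/n\le\alpha y_k/2$. Combining (B.6) and (B.7),

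$$\Delta_k\le27\varepsilon_\Pi/\beta+\tfrac12y_k^{-\gamma}\Delta_{k-1}+\tfrac12\alpha y_k.$$

Since $\alpha y_0=1$ and $y_{k-1}=y_k^{1+\gamma}$, induction gives $\Delta_k\le54\varepsilon_\Pi/\beta+\alpha y_k$. Taking $k=m$ proves (2). □

## C Lower Bounds

### C.1 Arbitrary Actors

*Proof of Theorem 3.* Write

$$b=\frac u\beta,\qquad Z=1+\frac{e^b-1}A,\qquad t=-\log(1-u),\qquad\kappa=bp-\log Z=\operatorname{kl}(p\,\|\,1/A).$$

Set $x_0=\log(2e^bN/d)$, $x_k=x_0(1+\lambda)^{-k}$, and $n_k=\lceil x_k/\kappa\rceil$. Since $\lambda=t/\kappa$ and $\lambda x_k=x_{k-1}-x_k$,

$$x_0-x_k\le t(n_1+\dots+n_k)\le x_0-x_k+kt.\tag{C.1}$$

**Step 1: construct the family.** There are $d$ equally likely prompts. Positions are divided into stages of lengths $n_1,\dots,n_m,1$, so $T\le x_0/t+m+1$. Each pair of a prompt and a position has a hidden *key* in $\{1,\dots,A\}$. There are $A^{dT}$ environments. We draw all keys independently and uniformly.

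Every episode is *live* in stage 1. It is live in stage $k+1$ if it was live in stage $k$ and matched at least $\lfloor pn_k\rfloor$ keys there. After each action, the environment independently ends the episode with probability $u$. The reward is:

- the indicator that the last action matched its key, if the episode ends while live;
- an independent Bernoulli variable with mean $(\log Z)/b\in(0,1)$, if it ends while not live;
- zero, if it survives position $T$.

The learner observes only whether the episode has ended and its reward.

**Step 2: compute the optimizer.** All running histories at position $i$ have the same soft value $v_i$. To see this, start from $v_{T+1}=0$. A live history has

$$Q=u\,\mathbf 1\{\text{match}\}+(1-u)v_{i+1},$$

and any other running history has $Q=\beta\log Z+(1-u)v_{i+1}$. Both give $v_i=\beta\log Z+(1-u)v_{i+1}$.

Hence, while live, $\pi^*$ plays the key with probability $p$ and each other action with probability $p'=1/(AZ)$. A $\mathrm{Binomial}(n,p)$ variable is at least $\lfloor np\rfloor$ with probability at least $1/2$ (Kaas and Buhrman, 1980). By (C.1), $\pi^*$ reaches position $T$ live with probability

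$$\omega\ge(e^{-t}/2)^m\,e^{-(x_0-x_m)}.\tag{C.2}$$

This probability does not depend on the keys.

**Step 3: limit each round to one new stage.** Fix a prompt $s$. A *breakthrough* occurs if, in some round $k$, an episode on $s$ enters stage $k+1$ live.

Define a modified experiment in which round-$k$ episodes on $s$ are never live after stage $k$. In it, we still record a breakthrough when the original rule would have produced one. Couple the two experiments with the same randomness. They agree until the first breakthrough.

In the modified experiment, the data before round $k$ are independent of the stage-$k$ keys of $s$. A running episode receives no information about these keys. Conditional on surviving the stage, its number of matches is therefore $\mathrm{Binomial}(n_k,1/A)$. By the exponential Markov inequality, it passes with probability at most

$$e^{-b(pn_k-1)}Z^{n_k}=e^{b-\kappa n_k}\le e^{b-x_k}.$$

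By (C.1), it survives through stage $k$ with probability at most $e^{-(x_0-x_k)}$. Given earlier rounds, each episode thus breaks through with probability at most $e^{b-x_0}=d/(2N)$.

Sum this bound over episodes on $s$ in rounds with no earlier breakthrough. The number of such episodes is the same in both experiments. Hence a breakthrough on $s$ has probability at most $d\,\mathbb EN_s/(2N)$, where $N_s$ counts episodes on $s$ in the true experiment. Since $\sum_sN_s\le N$, the average of this probability over prompts is at most $1/2$.

**Step 4: charge for the last key.** On prompt $s$, let $E_a$ be the event of reaching position $T$ live and playing $a$. Let $p_a=p$ if $a$ is the last key and $p_a=p'$ otherwise. The Hellinger bound behind (A.1) shows that the gap on $s$ is at least

$$\beta\sum_a\Big(\sqrt{\mathbb P_{\hat\pi}(E_a\mid s)}-\sqrt{\omega p_a}\Big)^2.$$

In the modified experiment, the last key of $s$ is independent of the output, the other keys, and the breakthrough event jointly. For a fixed output, $\mathbb P_{\hat\pi}(E_a\mid s)$ does not depend on that key. Averaging over it gives at least

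$$\beta\omega\sum_a\operatorname{Var}(\sqrt{p_a})=\beta\omega\,(1-1/A)\big(\sqrt p-\sqrt{p'}\big)^2.\tag{C.3}$$

The two experiments have the same output when no breakthrough occurs. After averaging over prompts, the expected gap is at least half of (C.3). Together with (C.2), this proves (4) on average over keys, and hence for some choice of keys.

**Step 5: choose the parameters.** For (a), every token ratio is at most $2$. Growth by more than $z$ requires some number $j>\log_2z$ of further actions. These occur with probability at most $(1-u)^{j-1}\le2^\gamma z^{-\gamma}$, which gives (A3). As $\beta\to0$, we have $p\to1$ and $\kappa\to\log2$, so $\lambda\to\gamma$.

For (b), take $u=\sqrt\beta/2$ and $A=\lceil e^b/b\rceil$, where $b=1/(2\sqrt\beta)$. Then $b/2\le Z\le1+b$ and $1-p\le2/b$. Therefore $\kappa\ge b-2-\log(1+b)$, and as $\beta\to0$,

$$\frac\lambda\beta=\frac tu\cdot\frac b\kappa=1+O\big(\sqrt\beta\log(2/\beta)\big).$$

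For $\beta$ bounded away from zero, $b$ and $A$ stay in bounded ranges and $\kappa$ is bounded below. The estimate thus holds on all of $(0,1]$. □

### C.2 Refreshes and Lag

*Proof of Corollary 4.* For sufficiency, choose $\gamma<\beta$ with $(1+\xi)\log(1+\gamma)>\log(1+\beta)$. Use

$$m'=\Big\lceil\frac{\log\log N}{\log(1+\gamma)}\Big\rceil$$

versions, with $n=\lfloor N/m'^2\rfloor$ and $\delta=1/N$. For large $N$ we have $m'\le m$. Enforce (A2) as in Section 3, and apply Proposition 2 and Theorem 1.

Since $\alpha\ge1/N$ and $(1+\gamma)^{-m'}\le1/\log N$, the gap is at most $e\alpha$ with probability at least $1-\delta$. It is always at most $1+\beta(L+\log B)$. This is the fast rate. With lag $D\le N/m'$, discard $D$ episodes between rounds. The total number used is $m'n+(m'-1)D\le N$.

For necessity, apply Theorem 3(b) with $d=1$. In the stated range, $\log|\Pi|=O(\log N)$ and $c^m\ge(\log N)^{-O(1)}$, whereas

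$$N^{(1+\beta^+)^{-m}}\ge\exp\big((\log N)^\xi\big).$$

This exceeds every power of $\log N$. Splitting episodes into consecutive blocks of size $D$ makes a lag-$D$ learner a $\lceil N/D\rceil$-version learner. The rounding is absorbed by replacing $\xi$ with $\xi/2$. □

### C.3 Checkpoint Actors

*Proof of Theorem 5.* Use the construction of Appendix C.1 with one prompt, $A=2$ and $u=1-2^{-\gamma}$. Change the liveness rule so that an episode is live exactly when all its previous actions matched. Set

$$j_0=\Big\lceil\frac{\log_2(8N)}{1+\gamma}\Big\rceil,\qquad T=j_0+8m+1,\qquad\beta=\frac u{\log(8NT)}.$$

The computation of $\pi^*$ and the verification of (A2)–(A3) are unchanged. The class $\Pi$ has one policy for each key string $w\in\{1,2\}^T$. Since $1-p\le1/(8NT)$, that policy departs from $w$ during an episode with probability at most $1/(8N)$.

Consider a modified experiment with three changes: reference episodes are not live after position $j_0$, checkpoints play their strings exactly, and position $T$ is never live. Under the natural coupling, it agrees with the true experiment unless one of the following events occurs.

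1. *A reference episode would enter position $j_0+1$ live.* This has probability at most $N2^{-(1+\gamma)j_0}\le1/8$.

2. *A checkpoint would depart from its string.* This has probability at most $1/8$.

3. *A selected string matches the first $T-1$ keys.* To bound this, reveal the first $j_0$ keys at the start. Whenever a string is selected, reveal further keys in order until one disagrees with it or key $T-1$ has been revealed. The modified data depend on the keys only through those revealed. Each round therefore reveals at most two new keys in expectation. The event requires all $8m$ further keys to be revealed, so Markov's inequality bounds its probability by $1/4$.

These events and the modified output are jointly independent of the last key. As in Step 4 of Appendix C.1, the expected gap is at least half of (C.3), now with

$$\omega=\big(p(1-u)\big)^{T-1}\ge\tfrac78\,2^{-\gamma(j_0+8m)}.$$

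Since $p\ge7/8$ and $2^{-\gamma j_0}\ge2^{-\gamma}(8N)^{-\gamma/(1+\gamma)}$, the theorem follows. □
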